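\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2cm, bottom=2cm, left=2cm, right=2cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\numberwithin{equation}{section}
\newtheorem{rem}{Remark}[section]
\newtheorem{thm}[rem]{Theorem}
\newtheorem{lem}[rem]{Lemma}
\newtheorem{cor}[rem]{Corollary}
\newtheorem{assu}[rem]{Assumption}

\begin{document}

\begin{frontmatter}
\title{Polynomial Time Guarantee for Simulated Annealing on Deep Residual Networks and its Application to Learning of Implicit and Hierarchical Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We prove a polynomial time learning guarantee for simulated annealing and stochastic gradient Langevin dynamics (SGLD) on deep residual networks.
The network has Gaussian noise in its hidden state, and all its layers are trained at once with weight decay.
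For every data distribution, the residual of the trained network is almost uncorrelated with all polynomials of a fixed degree in the input and in the network's own output.
It follows that both algorithms learn the solution map of an unknown strongly convex polynomial program from input--output pairs, and an unknown Boolean formula from the unordered values of its gates.
Kernel methods need exponentially many samples for the latter problem.
Our sample size is independent of the time and the inverse temperature, and polylogarithmic in the number of parameters.
No mixing estimate is used.
The proof rests on a conservation law along the depth, which shows that an additional layer cannot help to first order at an approximate stationary point of moderate energy.
\end{abstract}
\end{frontmatter}

\section{Introduction}

A training algorithm is understood when we know how many samples and how much time it needs to reach a given accuracy on new data.
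For Langevin algorithms with non-convex losses, this question was taken up in \citep{Ragi}.
Let $\ell(w;z)$ be the loss of a parameter $w \in \R^d$ on a data point $z$, and let $z_1,\dots,z_n$ be independent samples from a distribution $\D$.
We write $L(w) = E_{z\sim\D}[\ell(w;z)]$ and $L_n(w) = \frac1n\sum_{i=1}^n \ell(w;z_i)$.
Simulated annealing (SA) is the diffusion
\begin{align}
\label{Intro_SA}
dZ_t = -\nabla L_n(Z_t)dt + \sqrt{2/\gamma(t)}\,dW_t
\end{align}
with a nondecreasing inverse temperature $\gamma$, and stochastic gradient Langevin dynamics (SGLD) is its discretization.
For smooth dissipative losses and a slowly increasing $\gamma$, Suzuki \citep{Suzuki} proved a bound of the form
\begin{align}
\label{Intro_Previous}
E[L(Z_t)] - \min_{w\in\R^d} L(w) \leq C\left( \sqrt{\frac{\log(n+1)}{n}} + \frac{1}{\log\log\log\log t} \right).
\end{align}
The first term comes from the Rademacher complexity of a bounded region in which the process stays.
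It therefore does not deteriorate as the time and the inverse temperature grow.

Two obstacles separate (\ref{Intro_Previous}) from a guarantee for deep networks.
First, $C$ depends on the number of parameters $d$.
The bound of \citep{Harel}, which is based on the second law of thermodynamics, does not depend on $d$, but it requires an inverse temperature smaller than $n$.
(See \citep{Tsipory} for a use of the second law in the convergence analysis of deep networks.)
Second, the required time is enormous.
Logarithmic cooling \citep{Sheu} shortens it, but smoothness and dissipativity cannot make it polynomial, since a loss in this class can hide its minimum in one of exponentially many disjoint balls.
The structure of the network has to be used.

Known guarantees for deep networks use this structure in restrictive ways.
Wide networks can be analyzed by linearization \citep{Du}, and are then no stronger than kernel methods.
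For residual networks in the limit of large depth, convergence is known under strong regularization \citep{Jabir} or for a small initial loss \citep{Barboni}.
The results of \citep{Huang, Daniely} train one layer at a time.
Joint training is treated in \citep{AllenZhu} for quadratic networks of depth $o(\log\log p)$ in input dimension $p$, under assumptions on the distribution and the target, and in \citep{Abbe} for networks that are built to emulate a given algorithm.

We consider a residual network with noise in its hidden state, and train all its layers jointly with weight decay.
Our first main result, Theorem \ref{Thm_Landscape}, concerns the landscape.
At every approximate stationary point below a certain energy, the residual is almost orthogonal to all low-degree polynomials in the input and in the \emph{output of the network itself}.
This property is a form of low-degree multicalibration \citep{Gopalan}.
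Multicalibration was derived in \citep{Blasiok1} for global minimizers of the loss over networks of most sizes, and it was suggested in \citep{Blasiok2} that gradient training produces networks which simple post-processing cannot improve.
Theorem \ref{Thm_Landscape} proves a statement of this kind with polynomial bounds.

Our second main result, Theorem \ref{Thm_Gen}, is a generalization bound for these networks.
Like (\ref{Intro_Previous}), it involves neither the time nor the inverse temperature.
It is also logarithmic in the size of the network and polynomial in the norm of the weights.

Our third main result, Theorem \ref{Thm_SA}, combines the two into a polynomial time guarantee for SA and SGLD under an arbitrary data distribution.
Corollary \ref{Cor_Learning} turns it into an excess risk bound for implicitly and hierarchically defined functions.
To our knowledge, no polynomial guarantee for these classes was known for joint training of a network whose architecture and initialization do not encode a learning algorithm.

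Section \ref{SEC_Main} states the results.
Sections \ref{SEC_Landscape}, \ref{SEC_Gen} and \ref{SEC_SA} prove them in the same order.
The Appendix contains the estimates on the features, the regularity estimates, and two standard theorems that we quote.

\section{Main Result}
\label{SEC_Main}

We begin with the network.
A data point is $z = (x,y) \in [-1,1]^p \times [-1,1]^q$, and $S = (z_1,\dots,z_n)$ is an independent sample from an arbitrary distribution $\D$.
The symbol $\|\cdot\|$ denotes the Euclidean norm of vectors and the Frobenius norm of matrices, and $\tanh$ acts coordinatewise.
The network of depth $D$ and width $m$ is
\begin{align}
\label{Def_Net}
h_0 = 0,\quad h_{l+1} = h_l + \frac{1}{\sqrt D}\left( A_l \phi_l(\zeta_l) + \xi_l \right),\quad \zeta_l = (x,\tanh h_l),\quad \phi_l(\zeta) = \frac{1}{\sqrt m}\tanh\left( (V_l + B_l)(\zeta,1) \right),
\end{align}
and its output is $\hat y = \tanh h_D \in [-1,1]^q$.
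Here, $\xi_0,\dots,\xi_{D-1}$ are independent standard normal vectors in $\R^q$, drawn anew at each evaluation.
The matrices $V_l \in \R^{m\times(p+q+1)}$ are the initial inner weights.
Their rows are independent copies of $(\rho\omega, b)$, where $\rho>0$ and $(\omega,b)$ is uniform on $[-1,1]^{p+q}\times[-1,1]$.
The trained parameter $w \in \R^d$ consists of all $A_l \in \R^{q\times m}$ and $B_l \in \R^{m\times(p+q+1)}$, $0\leq l<D$.
We use the logistic loss with weight decay:
\begin{align*}
\varphi(h;y) = \sum_{j=1}^q \left\{ \log(2\cosh h^j) - y^j h^j \right\} \geq 0,\qquad
\ell(w;z) = E_\xi[\varphi(h_D;y)],\qquad
F_n(w) = L_n(w) + \frac{\lambda}{2}\|w\|^2,
\end{align*}
where the superscript $j$ denotes a coordinate.

Fix a degree $r \geq 1$.
For a multi-index $\alpha$, let $\zeta^\alpha$ be the corresponding monomial.
The quantity that we control is
\begin{align}
\label{Def_Gamma}
\Gamma(w) = \max_{1\leq j\leq q}\ \max_{|\alpha|\leq r} \left| E_{z\sim\D,\,\xi}\left[ (\hat y^j - y^j)\,(x,\hat y)^\alpha \right] \right| \in [0,2].
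\end{align}
We define $\Gamma_n(w)$ in the same way, with the empirical distribution of $S$ in place of $\D$.
The hyperparameters are set in terms of one number $N$, and the final accuracy will be $1/N$.

\begin{assu}
\label{Assum}
$N \geq \max\{p+q, 25\}$, $\rho = N^{-c_1}$, $\lambda = N^{-c_2}$, $D \geq N^{c_3}$ and $m \geq D^5$.
\end{assu}

The constants $c_1,c_2,c_3$, and $c_4$ below, depend only on $r$.
They are chosen in this order, each sufficiently large given the preceding ones.

Our first result describes the approximate stationary points of $F_n$.
Its energy condition is mild, since $F_n(0) \leq 3q$.

\begin{thm}
\label{Thm_Landscape}
Under Assumption \ref{Assum}, the following holds with probability at least $1-N^{-2}$ over $V = (V_l)$.
For every sample $S$ and every $w\in\R^d$ such that
\begin{align}
\label{Condi_Stationary}
F_n(w) \leq N^3 \quad\text{and}\quad \|\nabla F_n(w)\| \leq D^{-3/2},
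\end{align}
we have $\Gamma_n(w) \leq N^{-2}$.
\end{thm}

Our second result is uniform over a ball that contains $\{F_n \leq N^3\}$.

\begin{thm}
\label{Thm_Gen}
Under Assumption \ref{Assum}, let $R = \sqrt{2N^3/\lambda}$. For every realization of $V$,
\begin{align*}
E_S\left[ \sup_{\|w\|\leq R} |\Gamma(w) - \Gamma_n(w)| \right] \leq N^{c_3} \log(n+1) \sqrt{\frac{\log m}{n}} + N^{-2}.
\end{align*}
\end{thm}

Next, we define the algorithms.
Let $\gamma$ be a nondecreasing right-continuous step function with finitely many jumps on bounded intervals.
Let $\eta_k > 0$, $\beta_k \in (0,\infty]$ and $T_k = \sum_{i<k}\eta_i$.
SA and SGLD are given by
\begin{align}
dZ_t &= -\nabla F_n(Z_t)dt + \sqrt{2/\gamma(t)}\,dW_t, & Z_0 &\sim \mathcal N(0,\gamma(0)^{-1}I_d), \label{Def_SA}\\
X_{k+1} &= X_k - \eta_k g_k + \sqrt{2\eta_k/\beta_k}\,\epsilon_k, & X_0 &= 0, \label{Def_SGLD}
\end{align}
where $\epsilon_k$ are independent standard normal vectors.
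The vector $g_k$ is either $\nabla F_n(X_k)$ or its likelihood ratio estimator \citep{Williams}
\begin{align}
\label{Def_Estimator}
g_k = \lambda X_k + \varphi(h_D;y) \sum_{l=0}^{D-1} \nabla_w \langle A_l\phi_l(\zeta), \xi_l\rangle \Big|_{\zeta = \zeta_l}.
\end{align}
The latter is computed from one evaluation of (\ref{Def_Net}) with $w = X_k$ at a uniformly chosen point of $S$.

\begin{thm}
\label{Thm_SA}
Under Assumption \ref{Assum}, let $n \geq N^{c_4}(\log m)^2$, and define $\hat w$ in either of the following ways.
\begin{itemize}
\item[(1)] $\gamma(0) \geq m^{c_4}$, $t \geq D^4$, and $\hat w = Z_s$ for an independent time $s$ uniform on $[0,t]$.
\item[(2)] $\sum_{i<k}(\eta_i^2 + \eta_i/\beta_i) \leq m^{-c_4}$, $T_k \geq D^4$, and $\hat w = X_i$ for an independent index $i<k$ chosen with probability $\eta_i/T_k$.
\end{itemize}
Then $E[\Gamma(\hat w)] \leq 1/N$, where the expectation is over $V$, $S$ and the algorithm.
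\end{thm}

There is no upper bound on the time, on the inverse temperature or on the speed of cooling.
In (2), one may take $\eta_i = m^{-c_4}(i+1)^{-2/3}$, any $\beta_i \geq 1/\eta_i$, and any $k \geq m^{3c_4+3}$.
With $D = \lceil N^{c_3}\rceil$ and $m = D^5$, the sample size, the number of iterations and the cost of (\ref{Def_Estimator}) are all polynomial in $N$.

Since $\hat y$ appears in the test functions of (\ref{Def_Gamma}), a small value of $\Gamma$ controls targets whose degree in $x$ is far larger than $r$.
Let $f(x) = E[y\,|\,x]$, and let $\mathcal R(w) = E[\|\hat y - f(x)\|^2]$ be the excess square risk over the Bayes predictor.
For a polynomial map $\Phi$, let $\|\Phi\|_1$ be the sum of the absolute values of all its coefficients.

\begin{cor}
\label{Cor_Learning}
Let $\hat w$ be as in Theorem \ref{Thm_SA}.
\begin{itemize}
\item[(1)] Suppose that a polynomial map $\Phi:\R^{p+q}\to\R^q$ of degree at most $r$ satisfies
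\begin{align*}
\langle \Phi(x,y'), y' - f(x)\rangle \geq \|y' - f(x)\|^2 - \delta(x),\qquad y' \in [-1,1]^q,
\end{align*}
for almost every $x$. Then $E[\mathcal R(\hat w)] \leq E[\delta(x)] + \|\Phi\|_1/N$.
\item[(2)] Let $I_1,\dots,I_J$ be a partition of $\{1,\dots,q\}$.
Suppose that polynomial maps $\Phi_i:\R^{p+q}\to\R^{I_i}$ of degree at most $r$ satisfy $\|\Phi_i\|_1 \leq M$,
\begin{align*}
E\left[\|f(x)_{I_i} - \Phi_i(x,f(x))\|^2\right] \leq \delta^2,\qquad
\|\Phi_i(x,y') - \Phi_i(x,y'')\| \leq \sum_{k<i}\Lambda_{ik}\|y'_{I_k} - y''_{I_k}\|
\end{align*}
for some $\delta,\Lambda_{ik}\geq0$, almost every $x$ and all $y',y''\in[-1,1]^q$.
Define $\kappa_i = 1 + \sum_{k<i}\Lambda_{ik}\kappa_k$.
Then $E[\mathcal R(\hat w)] \leq 2\left(\delta^2 + (q+M)/N\right)\sum_{i}\kappa_i^2$.
\end{itemize}
\end{cor}

The algorithms are not given $\Phi$, the partition or its order.
Part (1) applies with $\delta = 0$ and $\Phi = \nabla_y U$ to
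\begin{align*}
f(x) = \operatorname*{argmin}_{y\in[-1,1]^q} U(x,y),
\end{align*}
where $U$ is any polynomial of degree at most $r+1$ that is $1$-strongly convex in $y$ on the cube.
This includes the solution maps of box-constrained quadratic programs whose coefficients are read from $x$.
No intermediate step of a solver is observed.

Part (2) applies to a Boolean formula with gates of fan-in at most $r$, when $y$ lists the $\pm1$ values of the gates in an unknown order.
The multilinear extension of a gate is $1$-Lipschitz in each variable, so that $\kappa_i \leq q$.
For $r\geq2$, it also applies to permutation branching programs of polynomial width and length, with the indicator vectors of the successive states as blocks and $\kappa_i = i$.

These classes are out of reach of linearized models.
Let $x$ be uniform on $\{-1,1\}^p$, let $q=p$, and let $y^j = \prod_{i\in T,\, i\leq j}x^i$ for an unknown set $T$.
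Part (2) applies with $r=2$.
If the prediction of $y^p$ lies in a linear space of dimension $k$ chosen without the labels, then Bessel's inequality shows that its mean square error, averaged over $T$, is at least $1-k2^{-p}$.

\begin{rem}
Learning from an unknown hierarchy of labels was studied by Daniely \citep{Daniely} for layerwise training.
That result allows general circuits of polynomial depth, for which our $\kappa_i$ can be exponential.
Our results have four further limitations.
The proofs need the noise $\xi_l$.
We do not bound the variance of backpropagation through one noisy evaluation, which is why we use (\ref{Def_Estimator}).
The initial temperature must be polynomially small.
Finally, the exponents $c_i$ are large, and we have not optimized them.
\end{rem}

\section{Proof of Theorem \ref{Thm_Landscape}}
\label{SEC_Landscape}

In optimal control, the Hamiltonian of an autonomous problem is constant along an extremal.
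This point of view on residual networks is well known in the limit of infinite depth \citep{EHanLi, Owhadi}.
We prove a quantitative version at finite depth and at approximate stationary points.
It bounds the gradient of the loss at the last layer by the average cost of a layer, which is small because of the energy condition.
Without the noise, the error terms in our argument would be exponential in $\|w\|$.

From now on, $C$ denotes an absolute constant, and $P$ denotes a power $N^c$ whose exponent depends only on $r,c_1,c_2$.
Both may change from line to line, and neither depends on $D$ or $m$.
Put $\tau = 1/D$, $a_l = \sqrt D A_l$ and $v_l = a_l\phi_l$.
For fixed $x$, we also regard $\phi_l$ and $v_l$ as functions of $h$.
If $\|w\| \leq R = \sqrt{2N^3/\lambda}$, then
\begin{align}
\label{EQ_Chain}
h_{l+1} = h_l + \tau v_l(h_l) + \sqrt\tau\,\xi_l,\qquad \tau\sum_{l=0}^{D-1}\|a_l\|^2 \leq \|w\|^2 \leq R^2.
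\end{align}
We have $\nabla\varphi(h;y) = \tanh h - y$ and $\|\phi_l\|\leq1$. Hence, for every $w$,
\begin{align}
\label{IQ_Loss}
\varphi(h_D;y) \leq q + 2\sqrt q\,(\|w\| + \|\bar\xi\|),\qquad \bar\xi = \sqrt\tau\sum_l \xi_l \sim \mathcal N(0,I_q).
\end{align}

In this section, $V$ lies in the event of Lemma \ref{Lem_Kernel} and $w$ satisfies (\ref{Condi_Stationary}).
The expectation $E$ is over the noise and a uniformly chosen point $z$ of $S$.
Let $u_k(h) = E[\varphi(h_D;y)\,|\,z,\, h_k = h]$.
By Lemma \ref{Lem_Regularity}, the derivatives of $u_k$ of orders one, two and three are bounded by $P$.

\subsection{The stationarity condition}

For $k\in\{l,l+1\}$, let $G_{l,k} = E[\nabla u_k(h_k)\phi_l(h_k)^\top]$.

\begin{lem}
\label{Lem_Stationary}
For $0\leq l<D$ and $k\in\{l,l+1\}$, we have $\|a_l\| \leq P$ and $\|G_{l,k} + \lambda a_l\| \leq P\tau$.
\end{lem}

\begin{proof}
We have $\nabla_{A_l}F_n = \sqrt\tau(\tilde G_l + \lambda a_l)$, where $\tilde G_l = E[\nabla u_{l+1}(h_{l+1})\phi_l(h_l)^\top]$.
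Thus (\ref{Condi_Stationary}) gives $\|\tilde G_l + \lambda a_l\| \leq \tau$.
Since $\|\tilde G_l\|\leq P$, we get $\|a_l\|\leq P$.
It remains to compare $G_{l,k}$ with $\tilde G_l$.
For $k=l$, the claim follows from
\begin{align*}
\nabla u_l(h_l) = (I + \tau\nabla v_l(h_l))^\top E[\nabla u_{l+1}(h_{l+1})\,|\,z,h_l]
\end{align*}
and Lemma \ref{Lem_Features}.
For $k = l+1$, put $\Delta_l = h_{l+1}-h_l$.
By Taylor's theorem,
\begin{align*}
\nabla u_{l+1}(h_{l+1})\{\phi_l(h_{l+1}) - \phi_l(h_l)\}^\top = \nabla u_{l+1}(h_l)\{\nabla\phi_l(h_l)\Delta_l\}^\top + O(P\|\Delta_l\|^2).
\end{align*}
The expectation is $O(P\tau)$, because $\|E[\Delta_l\,|\,z,h_l]\| \leq P\tau$ and $E[\|\Delta_l\|^2]\leq P\tau$.
\end{proof}

\subsection{A conservation law along the depth}

For a bounded map $v:[-1,1]^{p+q}\to\R^q$ and an independent standard normal vector $\xi$, let
\begin{align*}
H_k(v) = \frac1\tau E\left[ u_k(h_k + \tau v(\zeta_k) + \sqrt\tau\,\xi) - u_k(h_k) \right],\qquad
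J_k(v) = H_k(v) - E[\langle v(\zeta_k),\nabla u_k(h_k)\rangle].
\end{align*}
Then $\tau H_k(v)$ is the change of the empirical loss when a new layer with drift $v$ is inserted at position $k$.
Inserting a copy of layer $l$ just before it or just after it produces the same network. Therefore
\begin{align}
\label{EQ_Duplicate}
H_l(v_l) = H_{l+1}(v_l).
\end{align}
If $\|v\|_\infty,\|v'\|_\infty \leq P$, then
\begin{align}
\label{IQ_J}
|J_k(v) - J_k(v')| \leq P\tau\|v-v'\|_\infty,\qquad \left| J_k(v) - \tfrac12E[\Delta u_k(h_k)] \right| \leq P\sqrt\tau.
\end{align}
Indeed, the derivative of $J_k$ at $v$ in a direction $e$ is
\begin{align*}
E\left[\langle e(\zeta_k), \nabla u_k(h_k + \tau v(\zeta_k) + \sqrt\tau\,\xi) - \nabla u_k(h_k)\rangle\right].
\end{align*}
This is $O(P\tau\|e\|_\infty)$, since $\xi$ has mean zero and the second and third derivatives of $u_k$ are bounded by $P$.
The second inequality in (\ref{IQ_J}) is the Taylor expansion of $u_k$ to second order.

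Define $\mathcal H_l = H_l(v_l) + \frac\lambda2\|a_l\|^2$.
By (\ref{EQ_Duplicate}) and Lemma \ref{Lem_Stationary}, for both $k = l$ and $k = l+1$,
\begin{align}
\label{EQ_Hamiltonian}
\mathcal H_l = \langle a_l, G_{l,k}\rangle + \frac\lambda2\|a_l\|^2 + J_k(v_l) = -\frac{\|G_{l,k}\|^2}{2\lambda} + J_k(v_l) + O(P\tau^2).
\end{align}
The last step completes the square, with remainder $\|G_{l,k}+\lambda a_l\|^2/(2\lambda)$.

\begin{lem}
\label{Lem_Conservation}
For $1\leq k<D$, we have $|\mathcal H_k - \mathcal H_{k-1}| \leq P\tau^2$.
\end{lem}

\begin{proof}
We use (\ref{EQ_Hamiltonian}) at position $k$ with $l = k-1$ and $l = k$.
Let $K_l(\zeta,\zeta') = \langle\phi_l(\zeta),\phi_l(\zeta')\rangle$.
By Lemma \ref{Lem_Kernel}, $|K_k - K_{k-1}| \leq 6\tau^2$.
Put $Y = \nabla u_k(h_k)$, and let $(Y',\zeta_k')$ be an independent copy of $(Y,\zeta_k)$.
Then
\begin{align*}
\|G_{l,k}\|^2 = E[\langle Y,Y'\rangle K_l(\zeta_k,\zeta_k')],\qquad
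v_l(\zeta) = -\lambda^{-1}E[Y K_l(\zeta_k,\zeta)] + O(P\tau),
\end{align*}
where the second formula follows from Lemma \ref{Lem_Stationary} and is uniform in $\zeta$.
Hence $\|G_{k,k}\|^2$ and $\|G_{k-1,k}\|^2$ differ by at most $P\tau^2$, and $\|v_k - v_{k-1}\|_\infty \leq P\tau$.
By (\ref{IQ_J}), $|J_k(v_k) - J_k(v_{k-1})| \leq P\tau^2$.
\end{proof}

Lemma \ref{Lem_Conservation} gives $\mathcal H_{D-1} = \tau\sum_l\mathcal H_l + O(P\tau)$.
Let
\begin{align*}
G = G_{D-1,D} = E[(\hat y - y)\phi_{D-1}(\zeta_D)^\top],\qquad \Theta = \tau\sum_{k=1}^D E[\Delta u_k(h_k)].
\end{align*}
We apply (\ref{EQ_Hamiltonian}) with $k=l+1$, together with (\ref{IQ_J}), Lemma \ref{Lem_Stationary} and $\Delta u_D = \Delta\varphi \leq q$. This yields
\begin{align*}
\mathcal H_{D-1} \leq -\frac{\|G\|^2}{2\lambda} + \frac q2 + P\sqrt\tau,\qquad
\tau\sum_{l=0}^{D-1}\mathcal H_l \geq -\frac\lambda2\|w\|^2 + \frac\Theta2 - P\sqrt\tau.
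\end{align*}
Since $\lambda\|w\|^2\leq 2N^3$, we conclude that
\begin{align}
\label{IQ_G}
\|G\|^2 \leq \lambda(2N^3 + q - \Theta) + P\sqrt\tau.
\end{align}

\subsection{The contribution of the noise}

The bound $|\Theta|\leq P$ is not sufficient in (\ref{IQ_G}), since $P$ depends on $\lambda$.
We need a bound that is small compared with $1/\lambda$.

\begin{lem}
\label{Lem_Theta}
$\Theta \geq -q - Cq(NR)^{3/2}$.
\end{lem}

\begin{proof}
Let $\mathcal L(\sigma)$ be the empirical loss when every $\xi_l$ is replaced by $\sigma\xi_l$.
Gaussian integration by parts gives
\begin{align*}
\mathcal L'(1) = \sum_{l=0}^{D-1} E[\langle\nabla u_{l+1}(h_{l+1}),\sqrt\tau\,\xi_l\rangle] = \Theta.
\end{align*}
On the other hand, dividing the hidden state by $\sigma$ produces a chain of the form (\ref{EQ_Chain}) with drifts $\sigma^{-1}v_l(\sigma\,\cdot)$ and terminal loss $\varphi(\sigma\,\cdot\,;y)$.
By the change of measure (\ref{EQ_Girsanov}),
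\begin{align*}
\mathcal L'(1) = E[\langle h_D,\nabla\varphi(h_D;y)\rangle] + E[\varphi(h_D;y)\mathcal M],\qquad
\mathcal M = \sqrt\tau\sum_{l=0}^{D-1}\langle\nabla v_l(h_l)h_l - v_l(h_l),\xi_l\rangle.
\end{align*}
By convexity, $\langle h,\nabla\varphi(h;y)\rangle \geq \varphi(h;y) - \varphi(0;y) \geq -q$.
By Lemma \ref{Lem_Features}, the $l$-th increment of $\mathcal M$ is conditionally centered normal with variance at most $Cq\tau\|a_l\|^2$.
Thus $\|\mathcal M\|_{L^4} \leq C\sqrt q R$.
Moreover, $\|\varphi(h_D;y)\|_{L^1} \leq N^3$ by (\ref{Condi_Stationary}), and $\|\varphi(h_D;y)\|_{L^2}\leq 5qR$ by (\ref{IQ_Loss}).
H\"older's inequality gives
\begin{align*}
|E[\varphi(h_D;y)\mathcal M]| \leq \|\varphi(h_D;y)\|_{L^1}^{1/2}\|\varphi(h_D;y)\|_{L^2}^{1/2}\|\mathcal M\|_{L^4} \leq Cq(NR)^{3/2},
\end{align*}
as required.
\end{proof}

We can now finish the proof of Theorem \ref{Thm_Landscape}.
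Since $R^2 = 2N^3/\lambda$ and $q\leq N$, (\ref{IQ_G}) and Lemma \ref{Lem_Theta} give $\|G\|^2 \leq CN^5\lambda^{1/4} + P\sqrt\tau$.
Replacing $K_{D-1}$ by the kernel $K$ of Lemma \ref{Lem_Kernel} changes $\|G\|^2$ by at most $12q\tau^2$. Hence
\begin{align*}
E_{\omega,b}\left[ \left\| E[(\hat y - y)\tanh(\rho\langle\omega,\zeta_D\rangle + b)] \right\|^2 \right] \leq CN^5\lambda^{1/4} + P\sqrt\tau.
\end{align*}
By Lemma \ref{Lem_Monomial} and the Cauchy--Schwarz inequality, with a constant $C_r$ depending only on $r$,
\begin{align*}
\Gamma_n(w) \leq C_r\rho N^{r+1} + C_r\rho^{-r}\left( N^5\lambda^{1/4} + P\sqrt\tau \right)^{1/2}.
\end{align*}
This is at most $N^{-2}$ when $c_1$, $c_2$ and $c_3$ are chosen large in turn. \qed

\section{Proof of Theorem \ref{Thm_Gen}}
\label{SEC_Gen}

As in \citep{Suzuki}, we bound the Rademacher complexity of a ball by covering numbers.
We construct the cover by Maurey's random sparsification, which was applied to deep networks in \citep{Bartlett}.
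The product of the Lipschitz constants of the layers, which appears there, can be exponential in $R$.
Lemma \ref{Lem_Regularity} replaces it by a polynomial.
That noise between layers improves covering bounds was observed in \citep{Pour}.

Fix $j$ and $\alpha$ in (\ref{Def_Gamma}), and put
\begin{align*}
\psi(h;z) = (\tanh h^j - y^j)(x,\tanh h)^\alpha,\qquad \Psi_w(z) = E_\xi[\psi(h_D;z)].
\end{align*}
There are at most $P$ pairs $(j,\alpha)$, so it suffices to treat the class $\{\Psi_w \mid \|w\|\leq R\}$.

Take $\|w\|\leq R$, and let $w^0$ be obtained from $w$ by setting all $B_l$ to zero.
Let $v_l$ be the drifts of $w^0$, and let $u_l$ be the functions of Lemma \ref{Lem_Regularity} for $w^0$ and $\psi$.
Put $\bar u_l(h) = E[u_l(h + \sqrt\tau\,\xi)]$.
Consider another chain
\begin{align*}
\tilde h_0 = 0,\qquad \tilde h_{l+1} = \tilde h_l + \tau v_l(\tilde h_l) + e_l(\tilde h_l) + \sqrt\tau\,\xi_l,
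\end{align*}
and let $\tilde\Psi(z) = E_\xi[\psi(\tilde h_D;z)]$.
Since $u_l(h) = \bar u_{l+1}(h + \tau v_l(h))$, telescoping gives
\begin{align}
\label{EQ_Telescope}
\tilde\Psi(z) - \Psi_{w^0}(z) = \sum_{l=0}^{D-1} E_\xi\left[ \bar u_{l+1}\left(\tilde h_l + \tau v_l(\tilde h_l) + e_l(\tilde h_l)\right) - \bar u_{l+1}\left(\tilde h_l + \tau v_l(\tilde h_l)\right) \right].
\end{align}

First, let $\tilde h$ be the network with parameter $w$.
By Lemma \ref{Lem_Features}, $\|e_l\|_\infty \leq \|A_l\|\|B_l\|\sqrt{(N+1)/m}$.
Hence
\begin{align}
\label{IQ_Inner}
\|\Psi_w - \Psi_{w^0}\|_\infty \leq Pm^{-1/2}.
\end{align}

Second, we sparsify $w^0$.
Each coordinate of $\tau v_l$ is a linear combination of functions bounded by one, with coefficients taken from the array $\theta = (A_l/\sqrt{Dm})_l$.
This array has $Dmq$ entries, and its $\ell^1$-norm is at most $\sqrt qR$.
Fix $\varepsilon>0$.
Round the entries independently and without bias to one of the two adjacent multiples of $\varepsilon$.
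The resulting array $\tilde\theta$ satisfies
\begin{align*}
E[\|\tilde\theta\|_{\ell^1}] = \|\theta\|_{\ell^1} \leq P,\qquad \sum_i \mathrm{Var}(\tilde\theta_i) \leq \varepsilon\|\theta\|_{\ell^1} \leq P\varepsilon.
\end{align*}
Let $\tilde h$ be the network with coefficients $\tilde\theta$.
By Taylor's theorem, (\ref{EQ_Telescope}) equals $\Sigma_1 + \Sigma_2$, where
\begin{align*}
\Sigma_1 = \sum_l E_\xi\left[\langle e_l(\tilde h_l),\nabla\bar u_{l+1}(\tilde h_l + \tau v_l(\tilde h_l))\rangle\right],\qquad |\Sigma_2| \leq P\sum_l E_\xi[\|e_l(\tilde h_l)\|^2].
\end{align*}
The law of $\tilde h_l$ depends only on the rounding of the layers before $l$.
Thus the $l$-th term of $\Sigma_1$ is a linear combination of the rounding errors of layer $l$, with coefficients that are bounded by $P$ and determined by the earlier layers.
These terms are martingale differences, and $E[\Sigma_1^2]\leq P\varepsilon$.
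The same independence gives $E[|\Sigma_2|]\leq P\varepsilon$.
Since $|\tilde\Psi - \Psi_{w^0}|\leq4$, for each $z$ we obtain
\begin{align*}
E[|\tilde\Psi(z) - \Psi_{w^0}(z)|^2] \leq 2E[\Sigma_1^2] + 8E[|\Sigma_2|] \leq P\varepsilon.
\end{align*}
By Markov's inequality, some realization satisfies both $\|\tilde\theta\|_{\ell^1}\leq P$ and $\frac1n\sum_i|\tilde\Psi(z_i) - \Psi_{w^0}(z_i)|^2\leq P\varepsilon$.
There are at most $(2Dmq+1)^{P/\varepsilon}$ arrays with entries in $\varepsilon\mathbb Z$ and $\ell^1$-norm at most $P$.
Therefore, for $0<\delta\leq2$, the class $\{\Psi_{w^0}\}$ has a $\delta$-cover in the empirical $L^2$-norm whose logarithmic size is at most $P\delta^{-2}\log m$.
Theorem \ref{Thm_Dudley} and (\ref{IQ_Inner}) give
\begin{align*}
E_S\left[\sup_{\|w\|\leq R}|\Gamma(w) - \Gamma_n(w)|\right] \leq P\log(n+1)\sqrt{\frac{\log m}{n}} + Pm^{-1/2}.
\end{align*}
Since $m\geq N^{5c_3}$, the theorem follows for large $c_3$. \qed

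\section{Proofs of Theorem \ref{Thm_SA} and Corollary \ref{Cor_Learning}}
\label{SEC_SA}

In this section, $Q$ denotes a power $m^c$ whose exponent does not depend on $c_4$.
In particular, $d$, $D$, $R$ and $1/\lambda$ are at most $Q$.
We show below that, for every $S$ and $V$,
\begin{align}
\label{IQ_Goal}
\Pr(\hat w \text{ violates } (\ref{Condi_Stationary})) \leq 8N^{-2}.
\end{align}
This implies Theorem \ref{Thm_SA}.
Indeed, $\log(n+1)\leq 4n^{1/4}$, so the bound of Theorem \ref{Thm_Gen} is at most $2N^{-2}$ for large $c_4$.
Since $\Gamma\leq2$, Theorems \ref{Thm_Landscape} and \ref{Thm_Gen} then give
\begin{align*}
E[\Gamma(\hat w)] \leq 2(8N^{-2} + N^{-2}) + N^{-2} + 2N^{-2} \leq 1/N.
\end{align*}

\subsection{Proof of (\ref{IQ_Goal}) for SA}

We use entropy dissipation in place of mixing, as was done for a fixed temperature in \citep{Bala}.
Let $\mu_s$ be the density of $Z_s$, and let $\pi_\beta\propto e^{-\beta F_n}$ be the Gibbs density. Put
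\begin{align*}
\mathcal E_s = E[F_n(Z_s)] + \frac{\mathrm{KL}(\mu_s\,|\,\pi_1)}{\gamma(s)-1},\qquad
\mathcal I_s = \int\|\nabla F_n + \gamma(s)^{-1}\nabla\log\mu_s\|^2\mu_s\,dw.
\end{align*}
On an interval where $\gamma = \beta$, the quantities $(\beta-1)\mathcal E_s$ and $\mathrm{KL}(\mu_s\,|\,\pi_\beta)$ differ by a constant.
By Theorem \ref{Thm_Entropy}, $\mathcal E_s + \int_0^s\mathcal I_u\,du$ is nonincreasing there.
At a jump of $\gamma$, $\mathcal E_s$ does not increase, since relative entropy is nonnegative.

We have $E[\|Z_0\|^2] = d/\gamma(0)\leq1$, so $E[F_n(Z_0)]\leq6q$ by (\ref{IQ_Loss}).
Since $\int e^{-F_n}dw\leq(2\pi/\lambda)^{d/2}$, we also have $\mathrm{KL}(\mu_0\,|\,\pi_1)\leq 6q + \frac d2\log(\gamma(0)/\lambda)$.
Thus $\mathcal E_0\leq7q$ for large $c_4$, and
\begin{align}
\label{IQ_Energy}
E[F_n(Z_s)] + \int_0^s\mathcal I_u\,du \leq 7q,\qquad s\geq0.
\end{align}
In particular, $\Pr(F_n(\hat w)>N^3)\leq7N^{-2}$.

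Let $\chi:\R\to[0,1]$ be smooth and nonincreasing, equal to one on $(-\infty,N^3]$ and to zero on $[2N^3,\infty)$.
The vector field $\Xi = \chi(F_n)\nabla F_n$ has compact support.
By Lemma \ref{Lem_Smooth}, $\operatorname{div}\Xi\leq\chi(F_n)\Delta F_n\leq Q$.
For almost every $s$, integration by parts and Young's inequality give
\begin{align*}
\int\chi(F_n)\|\nabla F_n\|^2\mu_s
&= \int\langle\Xi,\nabla F_n + \gamma(s)^{-1}\nabla\log\mu_s\rangle\mu_s + \frac{1}{\gamma(s)}\int(\operatorname{div}\Xi)\mu_s \\
&\leq \frac12\int\chi(F_n)\|\nabla F_n\|^2\mu_s + \frac12\mathcal I_s + \frac{Q}{\gamma(0)}.
\end{align*}
Averaging over $s\in[0,t]$ and using (\ref{IQ_Energy}), we obtain
\begin{align*}
\Pr\left(F_n(\hat w)\leq N^3,\ \|\nabla F_n(\hat w)\|>D^{-3/2}\right) \leq D^3\left(\frac{7q}{t} + \frac{2Q}{\gamma(0)}\right) \leq N^{-2}.
\end{align*}
This proves (\ref{IQ_Goal}). \qed

\subsection{Proof of (\ref{IQ_Goal}) for SGLD}

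We use the descent argument of \citep{Ghadimi}, stopped at $\nu = \inf\{i\geq0\mid F_n(X_i)>N^3\}$.
For $i<k\wedge\nu$, we have $\|X_i\|\leq R$, $\eta_i\leq1$ and $\eta_i/\beta_i\leq1$.
Put $\Delta_i = X_{i+1}-X_i$.
By Lemma \ref{Lem_Smooth}, the remainder of the first order expansion of $F_n(X_{i+1})$ at $X_i$ is at most $Q(1+\|\Delta_i\|)^3\|\Delta_i\|^2$.
The moment bound in the same lemma then gives
\begin{align*}
E[F_n(X_{i+1})\,|\,X_0,\dots,X_i] \leq F_n(X_i) - \eta_i\|\nabla F_n(X_i)\|^2 + Q(\eta_i^2 + \eta_i/\beta_i).
\end{align*}
Summing over $i$, for large $c_4$ we get
\begin{align*}
E[F_n(X_{k\wedge\nu})] + E\left[\sum_{i<k\wedge\nu}\eta_i\|\nabla F_n(X_i)\|^2\right] \leq F_n(0) + 1 \leq 4q.
\end{align*}
Hence $\Pr(\nu\leq k)\leq4N^{-2}$.
The probability that the chosen index is less than $\nu$ and $\|\nabla F_n(\hat w)\|>D^{-3/2}$ is at most $4qD^3/T_k\leq N^{-2}$. \qed

\subsection{Proof of Corollary \ref{Cor_Learning}}

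Fix $w$.
Given $x$, the variables $\hat y$ and $y$ are independent, so $y$ may be replaced by $f = f(x)$ in (\ref{Def_Gamma}).
For (1), we take $y' = \hat y$ and obtain
\begin{align*}
\mathcal R(w) \leq E[\delta(x)] + E[\langle\Phi(x,\hat y),\hat y - f\rangle] \leq E[\delta(x)] + \|\Phi\|_1\Gamma(w).
\end{align*}
For (2), let $e_i = \|\hat y_{I_i} - f_{I_i}\|_{L^2}$. Then
\begin{align*}
e_i^2 &= E[\langle\hat y_{I_i} - f_{I_i},\hat y_{I_i} - \Phi_i(x,\hat y)\rangle] + E[\langle\hat y_{I_i} - f_{I_i},\Phi_i(x,\hat y) - f_{I_i}\rangle] \\
&\leq (q+M)\Gamma(w) + e_i\Big(\delta + \sum_{k<i}\Lambda_{ik}e_k\Big).
\end{align*}
It follows that $e_i\leq\delta + \sqrt{(q+M)\Gamma(w)} + \sum_{k<i}\Lambda_{ik}e_k$.
By induction, $e_i\leq\kappa_i\{\delta + \sqrt{(q+M)\Gamma(w)}\}$.
Both claims now follow from Theorem \ref{Thm_SA}. \qed

\appendix
\renewcommand{\thesection}{\Alph{section}}
\section{Appendix}

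\subsection{Estimates on the features}

Let $\phi_l^0$ be the feature map with $B_l = 0$.
For large $c_1$ and $c_3$, we have $\rho N\leq1$, $R^3\leq\sqrt m$ and $R\sqrt{(N+1)/m}\leq\tau^2$.

\begin{lem}
\label{Lem_Features}
Let $\|w\|\leq R$.
The derivatives of $\phi_l$ in $h$ of orders one, two and three have operator norm at most $C$.
Moreover,
\begin{align*}
\|\nabla\phi_l(h)h\|\leq C\sqrt q,\qquad \|\phi_l - \phi_l^0\|\leq\|B_l\|\sqrt{(N+1)/m}.
\end{align*}
\end{lem}

\begin{proof}
Let $B_{l,i}$ be the $i$-th row of $B_l$.
The weight vector that multiplies $\zeta$ in the $i$-th neuron has norm at most $1+\|B_{l,i}\|$.
For $1\leq k\leq3$, the $k$-th derivative of $\phi_l$ in $\zeta$ is therefore bounded by
\begin{align*}
C\left(\frac1m\sum_{i=1}^m(1+\|B_{l,i}\|)^{2k}\right)^{1/2} \leq C\left(1+\frac{R^3}{\sqrt m}\right) \leq C.
\end{align*}
The first two claims follow from the chain rule and $|t\tanh'(t)|\leq1$.
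The last one holds because $\tanh$ is $1$-Lipschitz and $\|(\zeta,1)\|^2\leq N+1$.
\end{proof}

\begin{lem}
\label{Lem_Kernel}
Let $K(\zeta,\zeta') = E_{\omega,b}[\tanh(\rho\langle\omega,\zeta\rangle+b)\tanh(\rho\langle\omega,\zeta'\rangle+b)]$.
With probability at least $1-N^{-2}$ over $V$,
\begin{align*}
|\langle\phi_l(\zeta),\phi_l(\zeta')\rangle - K(\zeta,\zeta')|\leq3\tau^2
\end{align*}
for all $l$, all $\zeta,\zeta'\in[-1,1]^{p+q}$ and all $\|w\|\leq R$.
\end{lem}

\begin{proof}
By Lemma \ref{Lem_Features}, it suffices to prove the bound $\tau^2$ for $\phi_l^0$.
Both kernels are then $1$-Lipschitz in each argument for the maximum norm.
Thus it suffices to prove the bound $\tau^2/2$ on a grid of mesh $\tau^2/8$, which contains at most $(17D^2)^{2N}$ pairs.
By Hoeffding's inequality and $m\geq D^5$, this fails with probability at most $2D(17D^2)^{2N}e^{-D/8}\leq N^{-2}$.
\end{proof}

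\begin{lem}
\label{Lem_Monomial}
For each $|\alpha|\leq r$, there is a function $f_\alpha(\omega,b)$ with $|f_\alpha|\leq C_r\rho^{-r}$ such that
\begin{align*}
\left|E_{\omega,b}[f_\alpha(\omega,b)\tanh(\rho\langle\omega,\zeta\rangle+b)] - \zeta^\alpha\right| \leq C_r\rho N^{r+1},\qquad \zeta\in[-1,1]^{p+q}.
\end{align*}
\end{lem}

\begin{proof}
Let $k = |\alpha|$, and let $\mathcal P_\alpha(\omega)$ be the product of the Legendre polynomials of degrees $\alpha_i$ in the coordinates $\omega^i$.
It is orthogonal to every monomial of degree at most $k$ except $\omega^\alpha$.
Expanding $\tanh$ at $b$ to order $k$, we obtain
\begin{align*}
E_{\omega,b}[\mathcal P_\alpha(\omega)\tanh^{(k)}(b)\tanh(\rho\langle\omega,\zeta\rangle+b)] = c_\alpha\rho^k\zeta^\alpha + O(C_r(\rho N)^{k+1}),
\end{align*}
where $c_\alpha = E[\mathcal P_\alpha(\omega)\omega^\alpha]\,E[\tanh^{(k)}(b)^2]/\alpha!$.
The numbers $c_\alpha$ are positive and belong to a finite set that depends only on $r$.
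Take $f_\alpha = c_\alpha^{-1}\rho^{-k}\mathcal P_\alpha(\omega)\tanh^{(k)}(b)$.
\end{proof}

\subsection{Regularity due to the noise}

Suppose that bounded functions $b_l$ are added to the drifts $v_l$ in (\ref{EQ_Chain}).
Comparing Gaussian densities shows that the law of the new chain has density
\begin{align}
\label{EQ_Girsanov}
\exp\left\{\sum_l\left(\sqrt\tau\langle b_l(h_l),\xi_l\rangle - \frac\tau2\|b_l(h_l)\|^2\right)\right\}
\end{align}
with respect to the law of the original chain.
Whenever we use this formula, $b_l$ depends on a parameter, and its derivatives in the parameter are bounded in $h$, locally uniformly in the parameter.
We may therefore differentiate under the expectation.
The next lemma is a discrete form of Bismut's method \citep{Elworthy}.

\begin{lem}
\label{Lem_Regularity}
Let $\|w\|\leq R$, and fix $x$.
Let $\psi:\R^q\to\R$ be a smooth function whose derivatives of orders one, two and three are bounded by $P$.
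Then the same holds, with a larger $P$, for $u_k(h) = E[\psi(h_D)\,|\,h_k=h]$, $0\leq k\leq D$.
\end{lem}

\begin{proof}
Put $T = (D-k)\tau$.
Suppose first that $T\leq R^{-2}$.
Then $\tau\sum_{l\geq k}\|a_l\|\leq1$ by the Cauchy--Schwarz inequality.
By Lemma \ref{Lem_Features} and the discrete Gronwall inequality, the first three derivatives of the map $h_k\mapsto h_D$ are bounded by $C$ for every realization of the noise.
The claim follows.

Now let $T>R^{-2}$, and put $t_l = (D-l)/(D-k)$.
Start the chain at $h+e$ at position $k$, and subtract $t_le$ from its $l$-th state.
The new chain starts at $h$ and has the same final state.
Its drifts are $v_l + b_l$, where
\begin{align*}
b_l(h') = v_l(h'+t_le) - v_l(h') + e/T.
\end{align*}
Let $Y(e)$ be the exponent in (\ref{EQ_Girsanov}), summed over $l\geq k$.
Since $E[\exp Y(e)]=1$,
\begin{align*}
u_k(h+e) = \psi(h) + E[\{\psi(h_D) - \psi(h)\}\exp Y(e)\,|\,h_k = h].
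\end{align*}
The function $b_l$ vanishes at $e=0$, and its first three derivatives in $e$ are bounded by $C\|a_l\|+R^2$.
Moreover, $\tau\sum_l(C\|a_l\|+R^2)^2\leq P$.
Hence each directional derivative of $Y$ at $0$ of order at most three is the sum of two terms.
One is bounded by $P$.
The other is a martingale with conditionally normal increments of total variance at most $P$.
So these derivatives have $L^6$-norm at most $P$, and the corresponding derivatives of $\exp Y$ have $L^2$-norm at most $P$.
Finally, $\|\psi(h_D)-\psi(h)\|_{L^2}\leq P(R+\sqrt q)$, and the Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{lem}
\label{Lem_Smooth}
The function $F_n$ is smooth, and $\|\nabla F_n(w)\| + \|\nabla^2F_n(w)\|\leq Q(1+\|w\|)^3$ for all $w$.
Given $X_k = w$, the estimator (\ref{Def_Estimator}) has mean $\nabla F_n(w)$.
If $\|w\|\leq R$, its fifth moment is at most $Q$.
\end{lem}

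\begin{proof}
Express $\ell(w';z)$ by (\ref{EQ_Girsanov}), where $b_l$ is the difference between the drifts of $w'$ and $w$.
Let $Y(w')$ be the exponent.
At $w'=w$,
\begin{align*}
\nabla\ell(w;z) = E_\xi[\varphi(h_D;y)\nabla Y],\qquad
\nabla^2\ell(w;z) = E_\xi[\varphi(h_D;y)(\nabla Y\nabla Y^\top + \nabla^2Y)],
\end{align*}
and $\nabla Y$ is the sum in (\ref{Def_Estimator}).
For fixed $\zeta$, the first two derivatives of $A_l\phi_l(\zeta)$ in $w$ are bounded by $Q(1+\|w\|)$.
The claims follow from (\ref{IQ_Loss}) and the moments of the normal distribution.
\end{proof}

\subsection{Quoted results}

\begin{thm}
\label{Thm_Dudley}
(Symmetrization and Dudley's bound; see the appendix of \citep{Bartlett}.)
Let $\mathcal F$ be a class of functions bounded by $2$.
Suppose that, for every sample, it has a $\delta$-cover of size at most $\mathcal C(\delta)$ in the empirical $L^2$-norm. Then
\begin{align*}
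E\left[\sup_{f\in\mathcal F}\left|E[f(z_1)] - \frac1n\sum_{i=1}^nf(z_i)\right|\right] \leq \frac{C}{\sqrt n}\left(1+\int_{n^{-1/2}}^2\sqrt{\log\mathcal C(\delta)}\,d\delta\right).
\end{align*}
\end{thm}

\begin{thm}
\label{Thm_Entropy}
(Entropy dissipation; see Chapters 3 and 5 of \citep{BGL}.)
Let $F$ be smooth on $\R^d$, and suppose that $\pi\propto e^{-\beta F}$ is a probability density.
Then the diffusion $dZ_t = -\nabla F(Z_t)dt+\sqrt{2/\beta}\,dW_t$ does not explode, and its densities $\mu_t$ satisfy
\begin{align*}
\mathrm{KL}(\mu_t\,|\,\pi) + \frac1\beta\int_0^t\int\left\|\nabla\log\frac{\mu_s}{\pi}\right\|^2\mu_s\,dw\,ds \leq \mathrm{KL}(\mu_0\,|\,\pi).
\end{align*}
\end{thm}

\end{document}
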